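# The Information Bottleneck is Minimax Optimal for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for classifying $Y$ from a lossy representation $U$ of $X$ require the information loss $I(X;Y|U)$ to be small. With $M$ classes, this can cost a number of bits linear in $M$. We show that the information bottleneck needs no such condition. For $\beta>1$, every minimizer of $I(X;U)-\beta I(U;Y)$ has a minimum probability of error at most $(1-\beta^{-1/2})^{-1}$ times the Bayes error. This holds for every model and any number of classes, and the factor is exact. The same representation also serves every bounded decision task with few actions, and our main result shows that no representation is cheaper in the worst case, up to a universal constant. To lose at most $\epsilon$ on all tasks with $k$ actions, $\Theta(I(X;Y)\log k/\epsilon^2)$ bits are necessary, and the bottleneck attains this order. We determine the order as a function of $(M,k,\epsilon)$ as well. The guarantee extends to 0–1 tasks of bounded Littlestone dimension, but not to those of bounded VC dimension. In contrast, maximizing information with a fixed number of cells can require $\Theta(M\log(1/\epsilon))$ bits.

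## I. Introduction

A representation $U$ of an observation $X$ is often designed before the decision it will support is known. A common practice is to make $U$ informative about a label $Y$, and to expect good decisions to follow. What matters in the end is the *operation loss*: the increase in risk caused by deciding from $U$ instead of $X$.

Silva, Tobar, Vicuña and Cordova [1] examined this practice for the minimum probability of error (MPE). They proved that a vanishing information loss forces a vanishing operation loss. They also proved that a weaker condition suffices, namely $I(\tilde U;Y|U)\to0$, where $\tilde U$ is the Bayes decision. From this they concluded that preserving information is a valid but conservative principle. Their weak condition involves the unknown Bayes rule, and they removed this oracle for classes of models with known structure.

Two questions remain. Is there an information criterion, free of oracles and of prior knowledge, that controls the operation loss while the information loss is still large? If so, how many bits does it waste? We show that the information bottleneck [2] is such a criterion. When the task is not known in advance, it wastes at most a constant factor in the minimax sense.

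### A. Contributions

Let $s=1/\beta$ be the slope of the information curve at the chosen representation. Our bounds depend on $s$ and not on the information loss.

- **The exact price of the bottleneck (Theorem 1).** The worst-case ratio between the MPE of a bottleneck solution and the Bayes error is $1/(1-\sqrt s)$.
- **All tasks at once (Theorems 2 and 3).** The operation loss is at most $\sqrt{s\log k/2}$ for every bounded task with $k$ actions. It is $O(\sqrt{sd})$ for every 0–1 task of Littlestone dimension $d$, yet it can be close to $1$ in VC dimension two. Both upper bounds extend to approximate solutions and to the deterministic bottleneck [3].
- **Minimax optimality (Theorem 4).** We determine, up to universal constants, the least size of a representation that is good for all tasks with $k$ actions. The bottleneck attains it.
- **The role of compression (Theorem 5).** If the rate constraint is replaced by a bound on the number of cells, the size needed for a small excess error grows linearly in $M$ rather than logarithmically.

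### B. Related Work

Sharp relations between equivocation and error probability appear in [4], [5]. For losses in $[0,1]$, the operation loss is at most $\sqrt{I(X;Y|U)/2}$; see [6], [7]. This bound is empty once the information loss exceeds two nats. The classical operational readings of the bottleneck concern many independent observations [8], [9]. Recent papers obtain decision guarantees by changing the relevance measure [10], [11], or by studying rate and regret for specified families of tasks [12]. We keep the original objective and a single observation.

We use several existing ideas. Wu and Fischer [13] identified the second variation of the bottleneck with a conditional maximal correlation. Lemma 1 is essentially their condition, with a direct proof. Maximal correlation was related to error probabilities in [14], [15]. Proposition 1 is an entropy-increment argument of the kind used by Tao [16], and related increments underlie multicalibration by loss minimization [17] and decision calibration [18].

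Sampling $O(\log k/\epsilon^2)$ labels from the posterior is a known way to approximate $k$ expectations [19]. It gives a purpose-built random encoder of the size in Theorem 4(b). The new parts of that theorem are the converse and the fact that the unmodified bottleneck meets it. Theorem 3 uses Littlestone's learner [20] and a standard secret-sharing scheme [21].

### C. Organization

Sections II and III give the setting and basic facts. Section IV bounds the operation loss of the bottleneck, and Section V establishes its optimality. Section VI treats learning from samples. Section VII concludes, and Section VIII and the Appendix contain the proofs.

## II. Preliminaries

A *model* is the law of a pair $(X,Y)$. Here $X$ takes values in a standard Borel space, such as $\mathbb R^d$, and $Y$ takes values in a set $\mathcal Y$ of $M\ge2$ labels. Logarithms are natural, and $\langle p,f\rangle=\sum_yp(y)f(y)$. With $h$ the binary entropy, we write
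$$\omega(z)\equiv\log2-h\Big(\frac{1+z}2\Big)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\le z^2,\qquad |z|\le1. \tag{1}$$

### A. Representations of $X$

A *representation* is a random variable $U$, with values in a standard Borel space, such that $U-X-Y$ is a Markov chain. A *quantizer* is a representation $U=\eta(X)$ with countably many values. We denote by $p_X$ and $p_U$ the conditional laws of $Y$ given $X$ and given $U$.

### B. Information Loss and Operation Loss

A *task* is a loss $L:\mathcal Y\times\mathcal A\to[0,\infty)$ with a finite action set $\mathcal A$. It is *bounded* if $L\le1$. With $L_a=L(\cdot,a)$, put
$$\ell_L(U)\equiv\mathbb E\min_a\langle p_U,L_a\rangle,\qquad \mathrm{OL}_L(U)\equiv\ell_L(U)-\ell_L(X),\qquad \mathrm{IL}(U)\equiv I(X;Y|U).$$
For the MPE task, $L(y,a)=\mathbf 1\{y\ne a\}$, we drop the subscript $L$.

## III. Formalization and Basic Results

The bottleneck and the deterministic bottleneck minimize, respectively,
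$$F_s(U)\equiv\mathrm{IL}(U)+sI(X;U)\qquad\text{and}\qquad F_s^{\rm det}(U)\equiv\mathrm{IL}(U)+sH(U).$$
The first ranges over representations with $I(X;U)<\infty$, and the second over quantizers with $H(U)<\infty$. The *size* of $U$ is $I(X;U)$ in the first case and $H(U)$ in the second.

**Definition 1.** A representation is *$s$-optimal* if it minimizes $F_s$. It is *$(s,\delta)$-optimal* if it is within $\delta$ of the infimum in either of the two problems.

**Definition 2.** A task is *Euclidean* if $L(y,a)=\|\Phi(y)-\Psi(a)\|^2$ for some maps $\Phi,\Psi$ into a Euclidean space.

The MPE task, Hamming loss and squared error are Euclidean. So is the task of guessing any deterministic or noisy function $C$ of $Y$ with finitely many values. Indeed, if $q_y$ is the law of $C$ given $y$, then
$$\mathbb P(C\neq a\mid y)=\tfrac12\|q_y-\mathbf 1_a\|^2+\tfrac12(1-\|q_y\|^2),$$
and the last term can be placed in an extra coordinate of $\Phi$.

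### A. Preliminary Analysis

The following facts are proved in the Appendix. Write $\Gamma(M,m)\equiv\log\binom{M+m}{m}$.

**Proposition 1.** *Let $U$ be $(s,\delta)$-optimal, and let $V$ be a countably valued function of $(X,U)$ with $H(V|U)<\infty$. Then*
$$I(V;Y|U)\le sH(V|U)+\delta. \tag{2}$$

**Proposition 2.**

*(a) An $s$-optimal representation exists for every $s>0$.*

*(b) For $s>0$, an $(s,\delta)$-optimal representation has size at most $(I(X;Y)+\delta)/s$. If $s=1/m$ for an integer $m$, its size is also at most $2\Gamma(M,m)+m\delta$.*

*(c) A maximizer of $I(U;Y)$ subject to $I(X;U)\le R$, with $R>0$, is $s$-optimal for some $s\in[0,I(U;Y)/R]$.*

**Remark 1.** Taking $V=\tilde U$ in (2) bounds the weak information loss of [1] by $s\log M+\delta$. The bottleneck therefore enforces that oracle condition without referring to the Bayes rule.

## IV. Interplay between the Bottleneck and Operation Loss

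### A. A Sharp Result

**Theorem 1.** *Let $0\le s<1$ and let $U$ be $s$-optimal. Then, for every Euclidean task,*
$$\ell_L(U)\le\frac{\ell_L(X)}{1-\sqrt s}. \tag{3}$$
*For every $s\in(0,1)$ and every value of the Bayes error in $[0,(1-\sqrt s)/2]$, there are a three-class model and an $s$-optimal $U$ with equality for the MPE task.*

Proposition 2(c) turns this into a statement about the information plane.

**Corollary 1.** *Let $U$ maximize $I(U;Y)$ subject to $I(X;U)\le R$, and suppose $I(U;Y)<R$. Then, for every Euclidean task,*
$$\ell_L(U)\le\frac{\ell_L(X)}{1-\sqrt{I(U;Y)/R}}.$$
*Equality is attained for every pair of values $0<I(U;Y)<R$.*

Remarks about Theorem 1:

1. Like the Cover–Hart inequality [22], the bound is multiplicative and distribution-free. At $\beta=100$, the error is at most $10/9$ times the Bayes error, whatever the number of classes.
2. A factor $1+\epsilon$ is reached with at most $(1+1/\epsilon)^2I(X;Y)$ nats.
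3. For finite $X$, the bound also holds at any local minimizer over encoders into a finite alphabet that leaves one symbol unused (Remark 2).

### B. General Bounded Tasks

For $k\ge2$, put $\kappa\equiv\min\{\log k,M\}$.

**Theorem 2.** *If $U$ is $(s,\delta)$-optimal, then every bounded task with at most $k$ actions satisfies*
$$\mathrm{OL}_L(U)\le\sqrt{(s\kappa+\delta)/2}.$$

### C. Which Tasks Does the Bottleneck Serve?

For losses in $\{0,1\}$, the number of actions can be replaced by a combinatorial dimension of the class $\{L_a:a\in\mathcal A\}$ of functions on $\mathcal Y$.

**Theorem 3.**

*(a) If $U$ is $(s,\delta)$-optimal, then every 0–1 task of Littlestone dimension at most $d$, with $d\geq 1$, satisfies*
$$\mathrm{OL}_L(U)\le18\sqrt{sd+\delta}.$$

*(b) For all $s,\epsilon>0$, there are a model, an $s$-optimal $U$ and a 0–1 task of VC dimension at most two with $\mathrm{OL}_L(U)\ge1-\epsilon$.*

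Remarks about Theorem 3:

1. The MPE task has $d=1$, and prediction with lists of $r$ labels has $d\le r$. Approximate and deterministic solutions therefore also have an error guarantee free of $M$.
2. Part (a) resembles a generalization bound with $\beta$ samples. Part (b) shows that this analogy does not extend to VC classes.

### D. An Illustrative Example

This example proves the equality claims in Theorem 1 and Corollary 1. Let $B,B'$ be uniform signs with $\mathbb E[BB']=\sqrt s$, where $0<s<1$. By (1), every chain $T-B-B'$ satisfies the familiar inequality
$$I(T;B')=\mathbb E\,\omega(\sqrt s\,\mathbb E[B|T])\le s\,\mathbb E\,\omega(\mathbb E[B|T])=sI(T;B). \tag{4}$$

*Equality in Theorem 1.* Let $W$ be an independent Bernoulli variable with mean $w$, and put $X=WB$, $Y=WB'$. Both $X$ and $Y$ determine $W$. Applying (4) given $W=1$, every representation $T$ satisfies
$$I(T;Y)-sI(T;X)\le(1-s)I(T;W)\le(1-s)H(W).$$
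Hence $U=W$ is $s$-optimal. Its error is $w/2$, and the Bayes error is $w(1-\sqrt s)/2$.

*Equality in Corollary 1.* Let $Z$ be a finite variable, independent of $(B,B')$, with $H(Z)=R$. Let $Z'$ equal $Z$ with probability $s$ and an erasure symbol otherwise. Put $X=(B,Z)$ and $Y=(B',Z')$. For every representation $T$,
$$I(T;Y)=I(T;B')+sI(T,B';Z)\le sI(T;B)+sI(T,B;Z)=sI(T;X).$$
Thus $U=Z$ is a maximizer at rate $R$, with $I(U;Y)=sR$. It guesses $B'$ with error $1/2$, against $(1-\sqrt s)/2$ for $X$.

In the second model, the constant representation is also $s$-optimal. Its information loss exceeds $sR$ and so can be arbitrarily large, while (3) still applies.

## V. On the Optimality of the Bottleneck

### A. The Main Result

**Definition 3.** A representation is *$(k,\epsilon)$-sufficient* if $\mathrm{OL}_L(U)\le\epsilon$ for every bounded task with at most $k$ actions. For a class $\Lambda$ of models, put
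$$R(\Lambda,k,\epsilon)\equiv\sup_{\mu\in\Lambda}\ \inf\{I(X;U):U\text{ is $(k,\epsilon)$-sufficient for }\mu\}.$$

The encoders in this infimum may be random and may depend on $\mu$, $k$ and $\epsilon$. A lower bound on $I(X;U)$ also bounds the entropy of a quantizer and the logarithm of its number of cells.

Let $\Lambda_J$ be the class of models with $I(X;Y)\le J$ and any number of labels. Let $\Lambda^M$ be the class of models with $M$ labels.

**Theorem 4.** *There are universal constants $c,\epsilon_0>0$ such that the following hold for all $k,M\ge2$ and $J>0$.*

*(a) If $0<\epsilon\le\epsilon_0\min\{1,\sqrt J\}$, then*
$$c\,\frac{J\log k}{\epsilon^2}\le R(\Lambda_J,k,\epsilon)\le\frac{J\log k}{2\epsilon^2}.$$

*(b) If $0<\epsilon\le\epsilon_0$ and $m=\lceil\kappa/\epsilon^2\rceil$, then*
$$c\log\binom{M+m}{m}\le R(\Lambda^M,k,\epsilon)\le2\log\binom{M+m}{m}.$$

*Take $s=2\epsilon^2/\log k$ in (a) and $s=1/m$ in (b). Then every minimizer of $F_s$ or of $F_s^{\rm det}$ is $(k,\epsilon)$-sufficient, and its size obeys the upper bound.*

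Analysis and interpretation of Theorem 4:

1. For $k=2$, the tasks used in the converse ask for a noisy binary function of $Y$, so they are Euclidean. Hence no method reaches the factor $1+\epsilon$ of Theorem 1 on all such tasks with $o(J/\epsilon^2)$ nats.
2. The order in (b) is $m\log(1+M/m)$ when $m\le M$, and $M\log(1+m/M)$ when $m\ge M$.
3. If $\mathrm{IL}(U)\le2\epsilon^2$, then $U$ is $(k,\epsilon)$-sufficient for every $k$, by Pinsker's inequality. Taking $k\ge e^M$ shows that a small information loss can cost $\Omega(M\log(1/\epsilon))$ nats. For fixed $k$ and $\epsilon$, the bottleneck needs only $O(\log M)$.

### B. Why the Compression Term Matters

Maximizing $I(U;Y)$ over quantizers with $K$ cells may look equivalent to the bottleneck at rate $\log K$. For classification it is not.

**Theorem 5.** *Let $M\ge6$, $n=\lfloor M/2\rfloor-1$ and $0<\epsilon\le1/110$. For every positive integer $K\le(110\epsilon)^{-n}$, there is a model with $M$ labels in which every quantizer that maximizes $I(U;Y)$ among those with at most $K$ cells has*
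$$\ell(U)-\ell(X)=\epsilon.$$

The order $\log K=\Theta(M\log(1/\epsilon))$ is exact for small $\epsilon$. Indeed, the quantizer in the Appendix with $m=\lceil M/(2\epsilon^2)\rceil$ has $\mathrm{IL}\le2\epsilon^2$ and $e^{O(M\log(1/\epsilon))}$ cells. In comparison, the bottleneck with $s=\epsilon^2$ has excess error at most $\epsilon$ and uses at most $\epsilon^{-2}\log M$ nats.

## VI. Connections with Learning from Data

Theorem 1 makes no assumption on the model, so it applies to empirical distributions. Let $\eta$ be a quantizer with $K$ cells, fixed or built from independent unlabeled data. Let $P$ be the law of $(\eta(X),Y)$, and let $\hat P$ be its empirical version from $n$ i.i.d. pairs.

**Corollary 2.** *Take an $s$-optimal encoder for $\hat P$, with $0<s<1$, followed by its empirical MPE rule. Extend the resulting classifier arbitrarily to empty cells. Its expected error on a new pair is at most*
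$$\frac{\ell(\eta(X))}{1-\sqrt s}+\sqrt{\frac Kn}.$$

*Proof.* For any randomized rule based on the cell, the true and empirical errors differ by at most
$$\sum_j\max_y|P-\hat P|(j,y)\le\sqrt K\,\|P-\hat P\|_2.$$
The right side has mean at most $\sqrt{K/n}$. By Theorem 1, the empirical error is at most $(1-\sqrt s)^{-1}$ times the minimum empirical error. That minimum has mean at most $\ell(\eta(X))$. ∎

The bound does not involve $M$, and it does not require any mutual information to be estimated accurately.

## VII. Summary and Final Discussions

At a bottleneck solution, the operation loss is controlled by the slope of the information curve. This gives a quantitative answer to the question raised in [1]. Requiring a small information loss is conservative by an exponential margin in the number of bits. Trading information against rate is not conservative, beyond a constant factor, when the representation must serve all tasks with $k$ actions.

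The optimality is a worst-case statement, and a particular model or a single known task may admit a smaller representation. We have not optimized the constants in Theorem 4. Our results describe solutions of the bottleneck and do not address the cost of computing them.

## VIII. Proofs of the Main Results

Throughout, $a^*=a^*(X)$ is a Bayes action for the task at hand. By the definition of $\ell_L(U)$,
$$\ell_L(U)\le\mathbb E\langle p_U,L_{a^*}\rangle. \tag{5}$$

### A. Proof of Theorem 1

**Lemma 1** (cf. [13]). *Let $U$ be $s$-optimal, and let $\varphi=\varphi(X,U)$ be bounded with $\mathbb E[\varphi|U]=0$. Then*
$$\mathbb E\big(\mathbb E[\varphi|Y,U]\big)^2\le s\,\mathbb E\varphi^2.$$

*Proof.* For small $t$, draw a sign $V$ with $\mathbb E[V|X,U,Y]=t\varphi$. Then $(U,V)$ is a representation, and $V$ is uniform given $U$. Therefore
$$I(X;V|U)=\mathbb E\,\omega(t\varphi),\qquad I(V;Y|U)=\mathbb E\,\omega(t\,\mathbb E[\varphi|Y,U]).$$
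The inequality $F_s(U)\le F_s((U,V))$ says that $I(V;Y|U)\le sI(X;V|U)$. Divide by $t^2$ and let $t\to0$, using $\omega(z)=z^2/2+O(z^4)$. ∎

For a Euclidean task, define the vectors
$$\varphi=\Psi(a^*)-\mathbb E[\Psi(a^*)|U],\qquad \psi=\Phi(Y)-\mathbb E[\Phi(Y)|U],\qquad b=\mathbb E[\Phi(Y)-\Psi(a^*)|U].$$
Put $A=\mathbb E(\|\varphi\|^2+\|\psi\|^2+\|b\|^2)$. Since $\varphi$ and $\psi$ are centered given $U$, expanding the squares gives
$$\mathbb E\langle p_U,L_{a^*}\rangle=A,\qquad \ell_L(X)=A-2\,\mathbb E\langle\varphi,\psi\rangle.$$
The vector $\psi$ is a function of $(Y,U)$. Lemma 1, applied to each coordinate of $\varphi$, and the Cauchy–Schwarz inequality yield
$$2\,\mathbb E\langle\varphi,\psi\rangle\le2\sqrt{s\,\mathbb E\|\varphi\|^2\,\mathbb E\|\psi\|^2}\le\sqrt s\,A.$$
Hence $\ell_L(X)\ge(1-\sqrt s)A\ge(1-\sqrt s)\ell_L(U)$, by (5). Equality was shown in Section IV-D. ∎

**Remark 2.** For a local minimizer with an unused symbol, fix a cell $u$ and take $\varphi$ supported on $\{U=u\}$. Send this cell to the unused symbol with probability $\lambda(1+t\varphi)$, for a small fixed $\lambda>0$. The two information increments are $\frac{\lambda t^2}{2(1-\lambda)}$ times the two second moments in Lemma 1, up to $O(t^3)$. This proves the lemma in each cell, and summing over cells proves it in general.

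### B. Proof of Theorem 2

For a bounded random function $f$ on $\mathcal Y$, put
$$\Delta(f)\equiv\mathbb E[\langle p_U,f\rangle-f(Y)].$$
By (5), $\mathrm{OL}_L(U)\le\Delta(L_{a^*})$. Suppose that $f$ is determined by $(U,V)$. The variational formula for relative entropy, applied given $(U,V)$, shows that for all $\theta>0$,
$$\theta\Delta(f)\le I(V;Y|U)+\mathbb E\log\big\langle p_U,e^{\theta(\langle p_U,f\rangle-f)}\big\rangle. \tag{6}$$
If $0\le f\le1$, Hoeffding's lemma bounds the last term by $\theta^2/8$. Optimizing $\theta$ gives $\Delta(f)\le\sqrt{I(V;Y|U)/2}$.

Taking $V=a^*$ and using (2) proves the bound with $\log k$. For the bound with $M$, let $V$ be the set $\{y:p_U(y)>p_X(y)\}$. Then $H(V)\le M\log2$, and
$$\Delta(L_{a^*})=\mathbb E\langle p_U-p_X,L_{a^*}\rangle\le\mathbb E\langle p_U-p_X,\mathbf 1_V\rangle=\Delta(\mathbf 1_V).$$
The same estimate, applied to $f=\mathbf 1_V$, completes the proof. ∎

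### C. Proof of Theorem 3

#### 1) Part (a)

We use Littlestone's theorem [20] in the following form. For a class of dimension at most $d$, there is a deterministic learner that proposes functions $\mathcal Y\to\{0,1\}$, each determined by the counterexamples received so far. For any target in the class, it can receive at most $d$ counterexamples.

**The chain.** Let the target be $f^*=L_{a^*}$. Use auxiliary randomness $W$, independent of $(X,Y,U)$, to generate for each round $j$ a fresh i.i.d. sequence with law $p_U$. These sequences are functions of $(U,W)$.

Let $f_j$ be the proposal in round $j\ge0$, and put $\alpha_j=p_U(f_j\ne f^*)$. Stop if $\alpha_j=0$. Otherwise, give the learner the first term of the $j$th sequence on which $f_j\neq f^*$, and let $N_j$ be its position. The process stops after at most $d$ counterexamples.

For $i\ge0$, let $\tau_i$ be the first $j$ with $\alpha_j\le e^{-2^i}$. Put
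$$G_0=f_{\tau_0},\qquad G_i=f_{\tau_i}-f_{\tau_{i-1}}\quad(i\ge1).$$
Almost surely, $f_{\tau_i}=f^*$ on the support of $p_U$ for all large $i$, and $Y$ lies in that support. Bounded convergence gives $\Delta(f^*)=\sum_i\Delta(G_i)$.

**The cost of the chain.** Let $V_i=(\tau_{i-1},\tau_i,N_0,\dots,N_{\tau_i-1})$, with $\tau_{-1}=0$. Then $(U,W,V_i)$ determines $G_i$. The weights $(d+1)^{-2}\prod_j[N_j(N_j+1)]^{-1}$ sum to at most one over the values of $V_i$. Therefore
$$H(V_i)\le2d+\mathbb E\sum_{j<\tau_i}\log(2N_j^2).$$

Condition on $(X,U)$ and on the sequences of the rounds before $j$. This determines the event $\{j<\tau_i\}$, and on that event $N_j$ is geometric with mean $1/\alpha_j$. With $\lambda_j=\max\{1,\log(1/\alpha_j)\}$, Jensen's inequality gives
$$H(V_i)\le2d+3\,\mathbb E\sum_{j<\tau_i}\lambda_j.$$
If $j<\tau_i$, then $\lambda_j\le2^i$. So $\sum_i2^{-i}\lambda_j\mathbf 1\{j<\tau_i\}\le2$ for each of the at most $d$ rounds, and
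$$\sum_{i\ge0}2^{-i}H(V_i)\le10d. \tag{7}$$

**The increments.** Put $z_i=2^{i-2}$. Then $|G_i|\le1$ and $p_U(G_i\ne0)\le2e^{-2z_i}$, where the case $i=0$ holds because $2e^{-1/2}>1$. Take $\theta=\gamma z_i$ with $0<\gamma\le1$. Since $\log x\le x-1$,
$$\log\big\langle p_U,e^{\theta(\langle p_U,G_i\rangle-G_i)}\big\rangle\le\big\langle p_U,e^{-\theta G_i}-1+\theta G_i\big\rangle\le e^{-2z_i}\theta^2e^{\theta}\le\gamma^2z_i^2e^{-z_i}.$$
Apply (6) and (2) for each fixed value of $W$, and average. This gives
$$\Delta(G_i)\le\frac{sH(V_i)+\delta}{\gamma z_i}+\gamma z_ie^{-z_i}.$$

We have $\sum_iz_ie^{-z_i}\le2\int_0^\infty e^{-z}dz=2$. With $x=sd+\delta$, (7) now yields
$$\mathrm{OL}_L(U)\le40x/\gamma+2\gamma.$$
If $0<x\le1/20$, the choice $\gamma=\sqrt{20x}$ gives the claim. If $x=0$, let $\gamma\to0$. If $x>1/20$, the claim is trivial.

#### 2) Part (b)

Fix $n\ge2$, and let $T_0$ be a string of $n$ uniform bits. For $i=1,\dots,n$, draw independent uniform pads $R_{ij}$, $i<j\le n$, each as long as $T_{i-1}$. Let $T_i$ be $T_{i-1}$ followed by these pads. Define
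$$Z_i=\big((R_{hi})_{h<i},\ (T_{i-1}\oplus R_{ij})_{j>i}\big).$$
Put $X=T_n$ and $Y=(Q,Z_Q)$, where $Q$ is independent and uniform on $\{1,\dots,n\}$.

**The constant representation is optimal.** Order the pairs $e=(i,j)$ lexicographically, and let $X_{<e}$ consist of $T_0$ and the pads before $R_e$. The string $Z_i$ has one block for each pair $e$ containing $i$. That block is $R_e$ plus a function of $X_{<e}$, and the earlier blocks of $Z_i$ are functions of $X_{<e}$. For any representation $U$, the chain rule gives
$$H(Z_i|U)\ge\sum_{e\ni i}H(R_e|X_{<e},U),\qquad H(Z_i)\le\sum_{e\ni i}H(R_e).$$
Hence $I(U;Z_i)\le\sum_{e\ni i}I(U;R_e|X_{<e})$. Each pair contains two indices, so
$$I(U;Y)=\frac1n\sum_iI(U;Z_i)\le\frac2nI(U;X).$$
Thus the constant representation is $s$-optimal when $n\ge2/s$.

**The task.** The actions are the values $x$ of $X$. The loss is zero if $y\in S_x\equiv\{(i,Z_i(x)):i\le n\}$ and one otherwise. Then $\ell_L(X)=0$. Each $Z_i$ contains $n$ uniform bits, so every fixed action has risk at least $1-2^{-n}$.

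Suppose three labels are shattered. They lie in a common $S_x$, so they have distinct indices $h<i<j$. The pair $(Z_i,Z_j)$ determines $T_{i-1}$ and therefore $Z_h$. Every $S_{x'}$ containing the last two labels must then contain the first, a contradiction. So the VC dimension is at most two, and taking $n$ large finishes the proof. ∎

### D. Proof of Theorem 4

The upper bounds and the last assertion follow from Theorem 2 and Proposition 2(a),(b). For the converse, we show that a representation serving a random task must reconstruct the posterior in mean square.

#### 1) A reconstruction lemma

Put $r_0=\lfloor\log_2k\rfloor\ge\frac12\log k$, and let $u$ be the uniform probability vector on $\{1,\dots,N\}$.

**Lemma 2.** *Let $X=(X_1,\dots,X_n)$, where each $X_i$ is a random probability vector on $\{1,\dots,N\}$ with $\|X_i-u\|_2\le\theta$, and $0<\theta\le1$. Given $X$, let $Y=(i,j)$ with probability $X_i(j)/n$. If $U$ is $(k,\epsilon)$-sufficient and $\hat X_i=\mathbb E[X_i|U]$, then*
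$$D\equiv\frac1n\sum_i\mathbb E\|X_i-\hat X_i\|_2^2\le600\,\theta\epsilon\sqrt{\max\{1,n/r_0\}}.$$

*Proof.* Let $r=\min\{n,r_0\}$. Split the indices into $r$ groups of size at most $b=\lceil n/r\rceil\le2n/r$, and let $v(i)$ be the group of $i$. Put $t=5\theta\sqrt b$. For $g_1,\dots,g_n\in\{\pm1\}^N$ and $\tau\in[-t,t]^r$, consider the task with actions $a\in\{\pm1\}^r$ and loss
$$L((i,j),a)=\frac12-\frac1{20}\Big[a_{v(i)}\big(g_i(j)-\langle u,g_i\rangle\big)-\frac1n\sum_va_v\tau_v\Big].$$
The bracket has absolute value at most $2+rt/n\le2+5\sqrt2<10$. So the task is bounded, and it has $2^r\le k$ actions.

Put $Z_v=\sum_{i:v(i)=v}\langle X_i-u,g_i\rangle$ and $\hat Z_v=\mathbb E[Z_v|U]$. Given $X$, the bracket has mean $n^{-1}\sum_va_v(Z_v-\tau_v)$. Optimizing $a$ given $X$, and then given $U$, shows that
$$\sum_v\mathbb E\big[|Z_v-\tau_v|-|\hat Z_v-\tau_v|\big]=20n\,\mathrm{OL}_L(U)\le20n\epsilon. \tag{8}$$

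First average over uniform $\tau$. The function $\zeta(z)=\mathbb E_\tau|z-\tau_v|$ is convex and differentiable, and it equals $(z^2+t^2)/(2t)$ on $[-t,t]$. Let $E_v=\{|Z_v|\le t,\ |\hat Z_v|\le t\}$. Since $\mathbb E[\zeta'(\hat Z_v)(Z_v-\hat Z_v)]=0$, convexity gives
$$\mathbb E[\zeta(Z_v)-\zeta(\hat Z_v)]\ge\frac1{2t}\,\mathbb E\big[(Z_v-\hat Z_v)^2\mathbf 1_{E_v}\big].$$

Next average over independent uniform signs $g_i(j)$, holding $(X,U)$ fixed. Both $Z_v$ and $\hat Z_v$ are Rademacher sums with variance at most $b\theta^2=t^2/25$. Hence $E_v$ fails with probability at most $2/25$.

The difference $Z_v-\hat Z_v$ is a Rademacher sum with variance $\sigma_v^2=\sum_{i:v(i)=v}\|X_i-\hat X_i\|_2^2$ and fourth moment at most $3\sigma_v^4$. By Cauchy–Schwarz, the complement of $E_v$ contributes at most $\sqrt{6/25}\,\sigma_v^2\le\sigma_v^2/2$ to its second moment.

The average of the left side of (8) is therefore at least $nD/(4t)$. This gives $D\le80t\epsilon\le600\,\theta\epsilon\sqrt{n/r}$. ∎

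#### 2) A discrete family

Let $S_1,\dots,S_n$ be independent and uniform on $\{1,\dots,N\}$, with $N\ge2$. Put $X_i=u+\theta(\mathbf 1_{S_i}-u)$. If $P_i$ is the MPE of guessing $S_i$ from $U$, then
$$\mathbb E\|X_i-\hat X_i\|_2^2=\theta^2\,\mathbb E\big(1-\|P_{S_i|U}\|_2^2\big)\ge\theta^2P_i.$$
Suppose that
$$\epsilon\le\frac{\theta}{2400}\qquad\text{and}\qquad n\le r_0\Big(\frac{\theta}{2400\,\epsilon}\Big)^2. \tag{9}$$
For a $(k,\epsilon)$-sufficient $U$, Lemma 2 shows that the average of the $P_i$ is at most $1/4$. Independence, Fano's inequality and concavity then give
$$I(X;U)\ge\sum_iI(S_i;U)\ge n\Big[\log N-h(\tfrac14)-\tfrac14\log(N-1)\Big]\ge\frac n6\log N. \tag{10}$$

From now on, take $\epsilon_0=10^{-9}$.

#### 3) Part (a)

If $J\ge\log2$, take $\theta=1$ and $N=\lfloor e^J\rfloor$, so that $I(X;Y)=\log N\le J$. Otherwise take $N=2$ and $\theta=\sqrt J$, so that $I(X;Y)=\omega(\theta)\le J$. In both cases $\theta^2\log N\ge J/2$, and the first condition in (9) holds.

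Let $n$ be the largest integer allowed by (9). The bound on $n$ there is at least one, so $n$ is at least half of it. Then (10) gives $I(X;U)\ge cJ\log k/\epsilon^2$.

#### 4) Part (b)

Put $A=10^{16}$. We have $A\le m\le2\kappa/\epsilon^2$, and so
$$\epsilon^2/r_0\le4/m,\qquad\epsilon^2\le2M/m. \tag{11}$$
In the models below, unused labels have probability zero.

**Case 1: $m\le AM/2$.** Take $\theta=1$, $n=\lfloor m/A\rfloor$ and $N=\lfloor M/n\rfloor\ge2$. Condition (9) follows from (11). Since $N^2\ge N+2\ge1+M/m$,
$$\Gamma(M,m)\le m\log\big(e(1+M/m)\big)\le4m\log N.$$
As $n\ge m/(2A)$, (10) gives $I(X;U)\ge\Gamma(M,m)/(48A)$.

**Case 2: $m>AM/2$.** Take $N=2$ and $n=\lfloor M/2\rfloor\ge M/3$. Let $X_i=(W_i,1-W_i)$, with $W_i$ independent and uniform on $[0,1]$. Lemma 2 with $\theta=1$, together with (11), gives $D\le600\sqrt{2M/m}$.

The minimum mean squared errors of the $W_i$ given $U$ average to $D/2$. The Gaussian bound on differential entropy and Jensen's inequality yield
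$$I(X;U)\ge\sum_iI(W_i;U)\ge-\frac n2\log(\pi eD)\ge\frac n4\log\frac{m}{2(600\pi e)^2M}\ge\frac M{24}\log\frac mM.$$
The last step uses $2(600\pi e)^2\le\sqrt{A/2}\le\sqrt{m/M}$. Finally,
$$\Gamma(M,m)\le M\log\big(e(1+m/M)\big)\le2M\log(m/M),$$
so $I(X;U)\ge\Gamma(M,m)/48$. ∎

### E. Proof of Theorem 5

Take a maximal subset of $[-1,1]^n$ with pairwise $\ell_1$ distances at least $40\epsilon n$. Comparing volumes shows that it has at least $n!/(40\epsilon n)^n\ge(110\epsilon)^{-n}$ points. Let $\mathcal C$ consist of $K$ of them.

Let $X=(z,b)$ be uniform on $\mathcal C\times\{\pm1\}$. The labels are $\sigma$ and $(i,\sigma)$, for $\sigma=\pm1$ and $i\le n$, with
$$p_X(\sigma)=\frac{1+4\epsilon b\sigma}4,\qquad p_X(i,\sigma)=\frac{1+\sigma z_i}{4n}.$$
The best probability of a correct guess is $1/4+\epsilon$ from $X$ and $1/4$ from $z$. It remains to show that $z$ gives the only optimal partition.

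For a cell $S$, let $p_S$ be its mean posterior, and put $c(S)=\sum_{x\in S}D(p_x\|p_S)$. The information loss of a partition is $\sum_Sc(S)/(2K)$. A singleton costs zero. A twin pair $\{(z,1),(z,-1)\}$ costs $c_0=\omega(4\epsilon)\in(0,16\epsilon^2]$.

Any other cell contains two different values of $z$. Posteriors with different $z$ are at least $10\epsilon$ apart in total variation, so all points at distance less than $5\epsilon$ from $p_S$ share one value of $z$. At least $\max\{1,|S|-2\}\ge(|S|-1)/2$ points of $S$ are thus at distance $5\epsilon$ or more. By Pinsker's inequality,
$$c(S)\ge25\epsilon^2(|S|-1)>c_0(|S|-1).$$

A partition with at most $K$ cells has $\sum_S(|S|-1)\ge K$. Its total cost is therefore at least $Kc_0$, with equality only for the $K$ twin pairs. ∎

## Appendix: Proofs of Propositions 1 and 2

**Proposition 1.** The pair $(U,V)$ is admissible in the same problem as $U$. Its information loss is smaller by $I(V;Y|U)$, and its size is larger by $H(V|U)$. The objective cannot decrease by more than $\delta$, which is (2). ∎

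**Proposition 2(a).** Consider the laws of pairs $(P,Q)$ of probability vectors on $\mathcal Y$ in which $P$ is distributed as $p_X$. They form a weakly compact set, on which $\mathbb E D(P\|Q)+sI(P;Q)$ is lower semicontinuous. So a minimizer exists.

Taking $(P,Q)=(p_X,p_U)$ shows that the minimum is at most $F_s(U)$ for every $U$. Conversely, draw the minimizing $Q$ given $P=p_X$. This is a representation with $I(X;Q)=I(P;Q)$ and $\mathrm{IL}(Q)\le\mathbb E D(P\|Q)$, so it is $s$-optimal.

**Proposition 2(b).** Comparison with a constant gives the first bound. For the second, take the quantizer $\eta(x)=(\lfloor mp_x(y)\rfloor)_y$, which has at most $\binom{M+m}m$ values. The vector $q(y)=(\eta_y+1)/(m+M)$ has total mass at most one, and $p_x(y)/q(y)\le1+M/m$. Hence
$$\mathrm{IL}(\eta(X))\le\mathbb E\sum_yp_X(y)\log\frac{p_X(y)}{q(y)}\le\log\Big(1+\frac Mm\Big)\le\frac{\Gamma(M,m)}m.$$
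At $s=1/m$, both objectives are therefore at most $2\Gamma(M,m)/m$ for this quantizer, and the size bound follows.

**Proposition 2(c).** The curve $\vartheta(R)=\sup\{I(T;Y):I(X;T)\le R\}$ is nondecreasing, vanishes at zero, and is concave by time sharing. It has a supergradient $s\in[0,\vartheta(R)/R]$ at $R$. For every representation $T$ of finite size,
$$I(T;Y)\le\vartheta(R)+s\big(I(X;T)-R\big)\le I(U;Y)+s\big(I(X;T)-I(X;U)\big).$$
This says that $F_s(U)\le F_s(T)$. ∎
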